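\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\def \R {\mathbb{R}}
\def \E {\mathrm{E}}
\def \W {\mathcal{W}}
\def \D {\mathcal{D}}
\def \Sc {\mathcal{S}}
\def \Gh {\widehat{G}}
\def \Hh {\widehat{H}}
\def \Wh {\widehat{W}}
\def \Ft {\widetilde{F}}
\def \Ot {\widetilde{O}}
\def \eps {\epsilon}
\def \be {\beta_\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Space Complexity of Nuclear Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much space is needed to minimize an expected convex loss of linear measurements with a nuclear norm regularizer, when the variable is an $m\times n$ matrix and the examples arrive in a stream. Let $\omega_j$ be the $j$-th eigenvalue of the second moment of the measurements. With iterates of rank $O(k)$, and thus $O((m+n)k)$ space, a polynomial-time algorithm attains error $O(\omega_{k^2}/k)$ for smooth losses and $O(\sqrt{\omega_{k^2}/k})$ for Lipschitz losses. We prove a matching lower bound for every spectrum. For bounded measurements, the rank needed for accuracy $\eps$ drops from the classical $O(1/\eps)$ and $O(1/\eps^2)$ to $\Theta(\eps^{-1/3})$ and $\Theta(\eps^{-2/3})$, respectively. If only predictions are required, the $O(1/\sqrt{T})$ rate is attained in $O(\sqrt{(m+n)T})$ space, which is also optimal. In contrast, general convex objectives require $\Omega(mn)$ bits or exponentially many subgradients, even when the solution has rank one.
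\end{abstract}

\section{Introduction}
Stochastic optimization is usually regarded as a way to save time. \citet{Zhang15} proposed using it to save \emph{space} in the nuclear norm regularized problem
\begin{equation} \label{eqn:problem}
\min_{W \in \W} \; F(W)=f(W)+\lambda \|W\|_*,
\end{equation}
where $f$ is convex and an $m\times n$ matrix does not fit in memory. Their stochastic proximal gradient descent (SPGD), which builds on \citet{Avron12}, keeps each iterate in factored form. Its space complexity is therefore $m+n$ times the largest rank of the iterates, and they left open how large this rank is. Behind that question lies one about the problem itself: how much space does it take to solve (\ref{eqn:problem}) to accuracy $\eps$?

We answer this question for learning problems, in which
\begin{equation} \label{eqn:learning}
f(W)=\E\left[\ell(\ip{A}{W})\right].
\end{equation}
An example $(A,\ell)$ consists of a matrix with $\|A\|_F\leq G$ and a convex $1$-Lipschitz loss $\ell:\R\to\R$. This covers matrix completion, trace regression and bilinear classification. The loss is $\beta$-smooth, where $\beta=\infty$ is allowed. We assume $m\geq n$ and take $\W=\{W\in\R^{m\times n}: \|W\|_*\leq B\}$, which includes the unconstrained problem when $B$ bounds the nuclear norm of a solution.

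Two classical bounds on the rank are available. The first comes from conditional gradient methods, which add one rank-one matrix per iteration. They use rank $O(1/\eps)$ for smooth objectives \citep{Hazan08,JS10,SGS11} and $O(1/\eps^2)$ for Lipschitz ones \citep{Lan13}, and the $1/\eps$ bound is tight over all smooth objectives \citep{Jaggi13}. The second is the bound of \citet{Barvinok95} and \citet{Pataki98}: rank $O(\sqrt{N})$ suffices if there are only $N$ measurement matrices. It says nothing about a distribution with large support. Other memory-efficient methods need more structure. \citet{YUTC17} store one number per measurement and reread the data, \citet{LB20} and \citet{AS22} assume a bounded condition number, and \citet{GK22} assume strict complementarity and a warm start. Known memory lower bounds for convex optimization \citep{MSSV22,MNS26} concern memory \emph{above} the dimension of the variable, whereas we ask for memory far below it.

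In this paper, we show that the two classical bounds are the extreme cases of a single optimal one. Let $\omega_1\geq\omega_2\geq\cdots$ be the eigenvalues of the quadratic form $\|\Delta\|_A^2=\E[\ip{A}{\Delta}^2]$ on $\R^{m\times n}$, padded with zeros. Define
\begin{equation} \label{eqn:kstar}
\be=\min\left(\beta,\frac{1}{\eps}\right), \qquad k_*=\min\left\{k\geq 1: \frac{\be B^2\,\omega_{k^2}}{k}\leq\eps\right\}.
\end{equation}
We solve (\ref{eqn:problem}) in one pass with all iterates of rank $O(k_*)$, and prove that rank and space of this order are necessary for every spectrum. Replacing $\omega_{k^2}$ by $\omega_1$ gives the conditional gradient bound. The fact that $\omega_{k^2}=0$ for $k^2>N$ gives the Barvinok--Pataki bound. Since $\sum_j\omega_j\leq G^2$, we always have $\omega_{k^2}\leq G^2/k^2$, which replaces the conditional gradient bound for bounded measurements by its cube root. A second algorithm needs even less space when a predictor, rather than a matrix in $\W$, is all that is required. For $G=B=1$, the space complexities are as follows.
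\begin{center}
\begin{tabular}{lll}
\hline
Task & Previous bound & Optimal bound\\
\hline
Solving (\ref{eqn:problem}), smooth loss & $(m+n)/\eps$ & $(m+n)/\eps^{1/3}$\\
Solving (\ref{eqn:problem}), Lipschitz loss & $(m+n)/\eps^2$ & $(m+n)/\eps^{2/3}$\\
Prediction, Lipschitz loss, $\eps\leq 1/\sqrt{m+n}$ & $1/\eps^2$ (random projection) & $\sqrt{m+n}/\eps$\\
\hline
\end{tabular}
\end{center}
All entries are capped at $mn$. Upper bounds count real numbers in exact arithmetic and lower bounds count bits, so optimality of space is up to the word length. Finally, we show that some structure such as (\ref{eqn:learning}) is necessary. For general convex $f$, the bound $(m+n)/\eps^2$ cannot be improved without exponentially many subgradients, even if the solution has rank one.

\section{The Algorithms}
Examples are drawn independently and each is seen once. An algorithm may read the current example and evaluate a subderivative $\ell'$, and it is charged for everything it stores. We write $\|\cdot\|_2$ for the spectral norm, and $\Ot$ hides logarithms of $m+n$ and $GB/\eps$.

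Algorithm~\ref{alg:1} is based on the following observation. At a matrix of rank $3k$, there is a subspace of dimension at least $2k^2$ along which only small singular values change and the nuclear norm is constant. Some direction in it has $\|\Delta\|_A^2\leq\omega_{k^2}\|\Delta\|_F^2$. A random walk in such directions lowers the rank at little cost to the objective.

Moves inside a face of the feasible set underlie the Barvinok--Pataki bound, and \citet{FGM17} use them to promote low rank in conditional gradient methods. Rounding by a random walk is familiar from discrepancy theory \citep{LM15}, and \citet{Makovoz96} showed that compactness improves sampling bounds for convex combinations. What we add is a potential function that bounds the total variance of all moves, even though the rank may be reduced in every iteration.

\begin{algorithm}[t]
\caption{Conditional gradient with rank reduction}
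\label{alg:1}
{\bf Input}: The accuracy $\eps$, the rank parameter $k$, and the number of iterations $T$
\begin{algorithmic}[1]
\STATE Initialize $W_1=0$
\FOR{$t=1,2,\ldots,T$}
\STATE Construct $X_t$ by Lemma~\ref{lem:atom} at $W_t$, with $\delta=\eps/8$
\STATE Set $W=\Wh_t=(1-\gamma_t)W_t+\gamma_tX_t$, where $\gamma_t=2/(t+1)$
\WHILE{$\rk(W)=3k$}
\STATE Construct $\Delta$ by Lemma~\ref{lem:flat}, and update $W$ according to (\ref{eqn:move})
\ENDWHILE
\STATE Set $W_{t+1}=W$
\ENDFOR
\RETURN $W_{T+1}$
\end{algorithmic}
\end{algorithm}

\subsection{Construction of the Rank-one Updates}
Let $u$ be uniform on $[-1,1]$, and define $g(W)=\E[\ell(\ip{A}{W}+\eps u)]$. The function $z\mapsto\E_u[\ell(z+\eps u)]$ has derivative $(\ell(z+\eps)-\ell(z-\eps))/(2\eps)$, so it is $\be$-smooth. Therefore
\begin{equation} \label{eqn:smooth}
f\leq g\leq f+\frac{\eps}{2},\qquad g(W+\Delta)\leq g(W)+\ip{\nabla g(W)}{\Delta}+\frac{\be}{2}\|\Delta\|_A^2.
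\end{equation}
Each example gives an unbiased estimate $\Gh=\ell'(\ip{A}{W}+\eps u)A$ of $\nabla g(W)$, with $\|\Gh\|_F\leq G$. The next lemma is a standard consequence of the method of \citet{Oja82}, as analyzed by \citet{AL17}. All lemmas are proved in the appendix.

\begin{lemma} \label{lem:atom}
Let $W\in\W$, $0<\delta\leq GB$, and $\chi(X)=\ip{\nabla g(W)}{X}+\lambda\|X\|_*$. Using $\Ot(G^2B^2/\delta^2)$ examples and $O(m+n)$ additional space, one can find $X\in\W$ of rank at most one such that $\E[\chi(X)]\leq\min_{\W}\chi+\delta$.
\end{lemma}

\subsection{Efficient Implementation of the Rank Reduction}
Iterates are stored in SVD form, and $\Wh_t$ is obtained by incremental SVD \citep{Brand06}. Suppose $W\in\W$ has rank $3k$, and let $U_0\Sigma_0V_0^\top$ be the part of its SVD that contains the $2k$ smallest nonzero singular values. Each of them is at most $\alpha:=B/k$. The subspace
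\[
\Sc=\left\{U_0MV_0^\top: M=M^\top\in\R^{2k\times 2k},\ \tr M=0\right\}
\]
has dimension $k(2k+1)-1\geq 2k^2$. An element of $\Sc$ is stored through $M$. The projection of $A$ onto $\Sc$ corresponds to the symmetric traceless part of $U_0^\top AV_0$.

\begin{lemma} \label{lem:flat}
There is an absolute constant $C_0\geq 1$ with the following property. Let $\nu\geq\omega_{k^2}$ be positive and $0<p\leq 1/2$. Using $O((G^2/\nu)\log^2(1/p))$ examples and storing $O(1)$ elements of $\Sc$, one can find $\Delta\in\Sc$ with $\|\Delta\|_F=1$ such that $\|\Delta\|_A^2\leq C_0\nu$ with probability at least $1-p$.
\end{lemma}

Given $\Delta=U_0MV_0^\top$, define the positive numbers
\[
a_\pm=\max\left\{a\geq 0:\ \Sigma_0\pm aM\succeq 0,\ a\|M\|_2\leq\alpha\right\}.
\]
A \emph{move} is the update
\begin{equation} \label{eqn:move}
W\leftarrow W+\xi\Delta,\qquad
\xi=\begin{cases} a_+, & \textrm{with probability } a_-/(a_++a_-);\\ -a_-, & \textrm{otherwise.}\end{cases}
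\end{equation}
Note that $\E[\xi]=0$. The move replaces the diagonal entries of $\Sigma_0$ by the eigenvalues of $\Sigma_0+\xi M$, which lie in $[0,2\alpha]$ and have the same sum. The other singular values are unchanged, and hence so is $\|W\|_*$. Furthermore, either the rank drops or $|\xi|\geq\|\xi M\|_2=\alpha$. Restoring the SVD takes one eigendecomposition of size $2k$.

\subsection{Updating for Prediction}
Algorithm~\ref{alg:2} is a variant of SPGD that runs in $k$ epochs of $b$ examples each. Within an epoch, the low-rank matrix $W_j$ is frozen and gradient descent runs on a hashed copy of the examples. At the end of the epoch, the accumulated gradient $H$ is reconstructed from two probes, and one shrinkage step is taken. The ingredients are feature hashing \citep{WDLSA09}, the epoch structure of minibatch-prox \citep{WWS17}, the sketches of \citet{CW09} and \citet{TYUC17}, and the shrinkage rule of \citet{Liberty13}.

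\begin{algorithm}[t]
\caption{SPGD with hashed epochs}
\label{alg:2}
{\bf Input}: The number of epochs $k$, the epoch length $b$, and the step size $\eta$
\begin{algorithmic}[1]
\STATE Initialize $W_1=0$
\FOR{$j=1,2,\ldots,k$}
\STATE Draw fresh $\Phi$, $\Omega$, $\Gamma$, and set $\theta=0$, $H=0$ (only $H\Omega$ and $\Gamma H$ are stored)
\FOR{each of the next $b$ examples $(A_t,\ell_t)$}
\STATE Predict $z_t=\ip{A_t}{W_j}+\ip{\Phi(A_t)}{\theta}$, and set $c_t=\ell_t'(z_t)$
\STATE Update $\theta\leftarrow\theta-4\eta c_t\Phi(A_t)$ and $H\leftarrow H+c_tA_t$
\ENDFOR
\STATE Calculate $W_{j+1}$ according to (\ref{eqn:shrink})
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma} \label{lem:hash}
There is a random linear map $\Phi:\R^{m\times n}\to\R^{O(b)}$, described by $O(b)$ words, such that $\E[\|\Phi(X)\|^2]=\|X\|_F^2$ for every $X$. For any fixed subspace of dimension at most $b$, with probability at least $1-1/b$, all $X$ in it satisfy $\|X\|_F^2\leq 2\|\Phi(X)\|^2$.
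\end{lemma}

\begin{lemma} \label{lem:sketch}
Let $\Omega\in\R^{n\times k}$ and $\Gamma\in\R^{(2k+1)\times m}$ be independent standard Gaussian matrices. For a fixed $H$, let $Q$ be an orthonormal basis of the range of $H\Omega$, and $\Hh=Q(\Gamma Q)^\dagger\Gamma H$. Then
\[
\E[\|\Hh\|_F^2]\leq\|H\|_F^2,\qquad \|H-\E[\Hh]\|_2\leq\|H\|_F/\sqrt{k}.
\]
\end{lemma}

Let $\D_\tau$ replace each singular value $\sigma$ by $\max(0,\sigma-\tau)$. An epoch ends with
\begin{equation} \label{eqn:shrink}
W_{j+1}=\D_\tau[W_j-\eta\Hh],
\end{equation}
where $\tau\geq 0$ is the smallest threshold for which $\rk(W_{j+1})\leq k$ and $\|W_{j+1}\|_*\leq B$.

\section{Analysis}
The following theorem bounds the error of the last iterate of Algorithm~\ref{alg:1}. Throughout, $W_*$ is an optimal solution to (\ref{eqn:problem}).

\begin{thm} \label{thm:solve}
Let $0<\eps\leq GB$ and $k\geq 48C_0k_*$. Setting
\[
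T=\left\lceil\frac{64\be G^2B^2}{\eps}\right\rceil,\qquad \nu=\frac{\eps k}{48C_0\be B^2},\qquad p=\frac{1}{2kT^2},
\]
we have $\E[F(W_{T+1})-F(W_*)]\leq\eps$. Every iterate has rank at most $3k$, and the space complexity is $O((m+n)\min(k,n))$. In expectation, the algorithm uses $\Ot(TG^2B^2/\eps^2)$ examples, which is $\Ot((GB/\eps)^4)$, and polynomial time.
\end{thm}

The algorithm needs only an upper bound on $k_*$. One that holds for every distribution is
\begin{equation} \label{eqn:cuberoot}
k_*\leq\left\lceil\min\left\{(\beta G^2B^2/\eps)^{1/3},\ (GB/\eps)^{2/3}\right\}\right\rceil.
\end{equation}
If $\omega_j=O(j^{-a})$, then $k_*=O(\eps^{-1/(1+2a)})$ for smooth losses and $k_*=O(\eps^{-2/(1+2a)})$ for Lipschitz losses.

Next, we consider prediction. In this case, the number of examples is that of ordinary stochastic gradient descent, and they need not be random.

\begin{thm} \label{thm:predict}
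Let $k\leq n$, $T=kb$ and $\eta=B/(G\sqrt{T})$. Algorithm~\ref{alg:2} uses $O((m+n)k+b)$ space. For every fixed sequence of examples and every $W\in\W$, we have
\[
\E\left[\sum_{t=1}^T\ell_t(z_t)-\sum_{t=1}^T\ell_t(\ip{A_t}{W})\right]\leq 6GB\sqrt{T}.
\]
\end{thm}

For independent examples, the predictor held at a uniformly random time therefore has expected loss at most $\min_\W f+6GB/\sqrt{T}$. Choosing $k\approx\sqrt{T/(m+n)}$ gives $O(\sqrt{(m+n)T})$ space whenever $m+n\leq T\leq(m+n)n^2$. For larger $T$, this bound exceeds $mn$.

We now show that neither theorem can be improved. We say that an output \emph{takes $S$ bits} if it is determined by a string of $S$ bits and a random seed that is independent of the instance. The string may be computed in any way, from any number of examples.

\begin{thm} \label{thm:lower}
Let $1\leq h\leq n$ be an integer.
\begin{enumerate}
\item Let $\lambda\geq 0$, and suppose $\be B^2\nu/h>128\eps$. There is a family of problems (\ref{eqn:learning}) with
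\[
\omega_1=\nu+2\lambda^2h,\quad \omega_2=\cdots=\omega_{h^2}=\nu,\quad \omega_{h^2+1}=0,\quad \|A\|_F\leq\max(h\sqrt{2\nu},2\lambda\sqrt{h}),
\]
in which every $W\in\W$ with $F(W)\leq F(W_*)+\eps$ has rank more than $3h/4$. If an algorithm finds such a $W$ with probability at least $1/2$ on each problem, its output takes at least $mh/384-1$ bits.
\item Suppose $\eps\leq GB/(4h\sqrt{m})$. If an algorithm finds a predictor with expected loss at most $\min_\W f+\eps$ with probability at least $1/2$ on each problem (\ref{eqn:learning}), its output takes at least $mh/8-1$ bits.
\end{enumerate}
\end{thm}

To compare with Theorem~\ref{thm:solve}, take any spectrum with $k_*>128$, and set $h=\min(n,\lfloor(k_*-1)/128\rfloor)$ and $\nu=\omega_{h^2}$. The condition in the first part holds by the minimality of $k_*$. The eigenvalues of the hard problems are no larger than the given ones, except possibly the first when $\lambda>0$. Thus, the optimal rank is $\Theta(\min(k_*,n))$. Taking $\nu=G^2/(2h^2)$ shows that (\ref{eqn:cuberoot}) is optimal for bounded measurements, as long as $\lambda\leq G/(2\sqrt{h})$. The second part gives $\Omega(\min(GB\sqrt{m}/\eps,mn))$ bits, which matches Theorem~\ref{thm:predict}.

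Finally, we return to general convex functions, in the model of \citet{WS19}. An algorithm keeps $S$ bits between queries. Each query point is determined by these bits, the time and a random seed. After seeing the value and a subgradient of $f$ there, the algorithm may update its bits in any way. The output counts as the last query.

\begin{thm} \label{thm:general}
Let $1\leq h\leq n$ and $\lambda\leq G/(40\sqrt{h})$. Consider any algorithm with $S\leq mh/48$ bits and $T\leq e^{h/512}/4$ queries. There is a convex $G$-Lipschitz function $f$, with a subgradient oracle, such that (\ref{eqn:problem}) has a solution $W_*$ of rank one, and with probability at least $1/2$ the output $W$ satisfies
\[
F(W)-F(W_*)\geq\frac{GB}{16\sqrt{h}}.
\]
\end{thm}

With $h=n$, this rules out $o(mn)$ bits for SPGD and for every other subgradient method, however small the rank of the solution is.

\subsection{Proof of Theorem~\ref{thm:solve}}
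Let $\Ft=g+\lambda\|\cdot\|_*$ and $\Ft_*=\min_\W\Ft$. By (\ref{eqn:smooth}), it suffices to show $\E[\Ft(W_{T+1})]-\Ft_*\leq\eps/2$. Define
\[
\Psi(W)=\sum_i\phi(\sigma_i(W)),\qquad
\phi(x)=\begin{cases}x^2, & x\leq 2\alpha;\\ 4\alpha x-4\alpha^2, & x>2\alpha.\end{cases}
\]
The function $\phi$ is $4\alpha$-Lipschitz. By Mirsky's inequality $\sum_i|\sigma_i(W)-\sigma_i(W')|\leq\|W-W'\|_*$, we have
\begin{equation} \label{eqn:psi}
0\leq\Psi(W)\leq 4\alpha B,\qquad |\Psi(W)-\Psi(W')|\leq 4\alpha\|W-W'\|_*
\end{equation}
for all $W,W'\in\W$. We will track
\[
L=\Ft-\kappa\Psi,\quad\textrm{where } \kappa=\frac{C_0\be\nu}{2},\ \textrm{ so that } \kappa\alpha B=\frac{\eps}{96}.
\]

First, consider one move from $W$ to $W'$, conditioned on $W$ and $\Delta$. The singular values that change stay in $[0,2\alpha]$, where $\phi$ is quadratic. Since $\E[\xi]=0$ and $\|M\|_F=1$,
\begin{equation} \label{eqn:psi:move}
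\E[\Psi(W')]-\Psi(W)=\E\left[\|\Sigma_0+\xi M\|_F^2\right]-\|\Sigma_0\|_F^2=\E[\xi^2].
\end{equation}
The nuclear norm is unchanged, so (\ref{eqn:smooth}) and (\ref{eqn:psi:move}) imply
\[
\E[L(W')]-L(W)\leq\frac{\be}{2}\left(\|\Delta\|_A^2-C_0\nu\right)\E[\xi^2].
\]
By (\ref{eqn:kstar}) and the choice of $k$, we have $\omega_{k^2}\leq\omega_{k_*^2}\leq\eps k_*/(\be B^2)\leq\nu$. Hence Lemma~\ref{lem:flat} applies, and the right side is positive with probability at most $p$. It never exceeds $\be G^2B^2$, because $\|\Delta\|_A\leq G$ and $\xi^2=\|\xi M\|_F^2\leq 2k\alpha^2\leq 2B^2$. Averaging over $\Delta$, we get
\begin{equation} \label{eqn:L:move}
\E[L(W')]\leq L(W)+p\be G^2B^2.
\end{equation}

Next, let $N$ be the number of moves in iteration $t$, with steps $\xi_1,\xi_2,\ldots$. From (\ref{eqn:psi}) and (\ref{eqn:psi:move}), we have $\E[\sum_{i\leq\min(N,j)}\xi_i^2]\leq 4\alpha B$ for every $j$. Every move except the last has $|\xi_i|\geq\alpha$, and thus
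\begin{equation} \label{eqn:moves}
\E[N]\leq 1+4B/\alpha\leq 5k.
\end{equation}
Since $L$ is bounded on $\W$, we can sum (\ref{eqn:L:move}) over these moves. Using $\be G^2B^2\leq\eps T/64$ and $\gamma_t\geq 1/T$, we obtain
\begin{equation} \label{eqn:L:loop}
\E[L(W_{t+1})]\leq\E[L(\Wh_t)]+5kp\be G^2B^2\leq\E[L(\Wh_t)]+\frac{\gamma_t\eps}{16}.
\end{equation}

We turn to the conditional gradient step. Note that $\|X_t-W_t\|_A\leq G\|X_t-W_t\|_*\leq 2GB$. With $\chi$ defined at $W_t$ as in Lemma~\ref{lem:atom}, (\ref{eqn:smooth}) and the convexity of the nuclear norm give
\[
\Ft(\Wh_t)\leq\Ft(W_t)+\gamma_t\left(\chi(X_t)-\chi(W_t)\right)+2\be G^2B^2\gamma_t^2.
\]
By the convexity of $g$, we have $\min_\W\chi-\chi(W_t)\leq\Ft_*-\Ft(W_t)\leq\Ft_*-L(W_t)$. By (\ref{eqn:psi}), we also have $\kappa(\Psi(W_t)-\Psi(\Wh_t))\leq 8\kappa\alpha B\gamma_t=\gamma_t\eps/12$. Let $r_t=\E[L(W_t)]-\Ft_*$. Combining these inequalities with Lemma~\ref{lem:atom} and (\ref{eqn:L:loop}),
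\[
r_{t+1}\leq(1-\gamma_t)r_t+\gamma_t\left(\frac{\eps}{8}+\frac{\eps}{12}+\frac{\eps}{16}\right)+2\be G^2B^2\gamma_t^2.
\]
Multiplying by $t(t+1)$ and summing over $t=1,\ldots,T$, we get
\[
r_{T+1}\leq\frac{13\eps}{48}+\frac{8\be G^2B^2}{T+1}\leq\frac{19\eps}{48}.
\]
Since $\Ft\leq L+4\kappa\alpha B=L+\eps/24$, it follows that $\E[\Ft(W_{T+1})]-\Ft_*\leq 21\eps/48<\eps/2$.

It remains to count the resources. By induction, $\rk(W_t)<3k$ and $\rk(\Wh_t)\leq 3k$. Moves occur only if $3k\leq n$, so all factors and all elements of $\Sc$ fit in $O((m+n)\min(k,n))$ space. In one iteration, Lemma~\ref{lem:atom} uses $\Ot(G^2B^2/\eps^2)$ examples. By (\ref{eqn:moves}), the moves use $\Ot(kG^2/\nu)=\Ot(\be G^2B^2/\eps)$ examples in expectation, which is no larger because $\be\leq 1/\eps$.

\subsection{Proof of Theorem~\ref{thm:predict}}
We first bound the cost of shrinkage. Let $Y=W_j-\eta\Hh$. Since $Y-W_{j+1}$ is a subgradient of $\tau\|\cdot\|_*$ at $W_{j+1}$, we have
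\[
\|W_{j+1}-W\|_F^2\leq\|Y-W\|_F^2-\|Y-W_{j+1}\|_F^2+2\tau\left(B-\|W_{j+1}\|_*\right).
\]
The last term vanishes if $\tau=0$ or $\|W_{j+1}\|_*=B$. Otherwise $\tau=\sigma_{k+1}(Y)$, and the last two terms sum to at most $-k\tau^2+2\tau B\leq B^2/k$. In all cases,
\begin{equation} \label{eqn:shrink:cost}
\|W_{j+1}-W\|_F^2\leq\|W_j-W\|_F^2-2\eta\ip{\Hh}{W_j-W}+\eta^2\|\Hh\|_F^2+\frac{B^2}{k}.
\end{equation}

The predictions in epoch $j$ do not depend on its $\Omega$ and $\Gamma$. We may thus condition on $W_j$ and on $H=\sum_tc_tA_t$, and apply Lemma~\ref{lem:sketch}. The bias satisfies
\[
\ip{H-\E[\Hh]}{W_j-W}\leq\frac{2B\|H\|_F}{\sqrt{k}}\leq\frac{\eta}{2}\|H\|_F^2+\frac{2B^2}{\eta k}.
\]
Writing $d_j=\E[\|W_j-W\|_F^2]$ and combining with (\ref{eqn:shrink:cost}), we have
\begin{equation} \label{eqn:outer}
\E\left[\ip{H}{W_j-W}\right]\leq\frac{d_j-d_{j+1}}{2\eta}+\frac{5B^2}{2\eta k}+\eta\E\left[\|H\|_F^2\right].
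\end{equation}

The last term can be as large as $\eta b^2G^2$, and the purpose of $\theta$ is to cancel it. When $z_t$ is computed, $\theta=-4\eta\sum_{s<t}c_s\Phi(A_s)$, where sums run over the current epoch. By convexity,
\begin{equation} \label{eqn:inner}
\begin{split}
\sum_t\left(\ell_t(z_t)-\ell_t(\ip{A_t}{W})\right)&\leq\sum_tc_t\left(z_t-\ip{A_t}{W}\right)\\
&=\ip{H}{W_j-W}-2\eta\|\Phi(H)\|^2+2\eta\sum_tc_t^2\|\Phi(A_t)\|^2.
\end{split}
\end{equation}
Although $H$ depends on $\Phi$, it lies in the span of the $b$ matrices $A_t$, which does not. Since $|c_t|\leq 1$ and $\|H\|_F\leq bG$, Lemma~\ref{lem:hash} gives
\[
\E\left[\|H\|_F^2-2\|\Phi(H)\|^2\right]\leq bG^2,\qquad \E\Big[\sum_tc_t^2\|\Phi(A_t)\|^2\Big]\leq bG^2.
\]
We substitute these bounds and (\ref{eqn:outer}) into (\ref{eqn:inner}), and sum over the $k$ epochs. As $d_1\leq B^2$, the total is at most $3B^2/\eta+3\eta G^2T=6GB\sqrt{T}$.

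The matrices $\Omega$, $\Gamma$, $H\Omega$, $\Gamma H$ and the factors of $W_j$ and $\Hh$ take $O((m+n)k)$ space, while $\Phi$ and $\theta$ take $O(b)$.

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $J\in\R^{n\times h}$ consist of the first $h$ columns of the identity. We need the following concentration inequality.

\begin{lemma} \label{lem:stiefel}
Let $U$ be uniform among the $m\times h$ matrices with orthonormal columns. For any fixed $R\neq 0$ and $z>0$, we have $\Pr[\ip{U}{R}\geq z]\leq\exp(-mz^2/(6\|R\|_F^2))$.
\end{lemma}

For the first part, let $\psi$ be the Huber function, equal to $\beta z^2/2$ for $|z|\leq 1/\beta$ and to $|z|-1/(2\beta)$ otherwise, with $\psi(z)=|z|$ if $\beta=\infty$. Note that $\psi(z)\geq\min(|z|,\beta z^2)/2$. Given $U$, set $W_U=(B/h)UJ^\top$. An example takes one of the following forms, each with probability $1/2$:
\begin{enumerate}
\item $A=\sqrt{2\nu}\,Uxy^\top J^\top$ with $x,y$ independent and uniform in $\{\pm1\}^h$, and $\ell(z)=\psi(z-\ip{A}{W_U})$;
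\item $A=2\lambda UJ^\top$ and $\ell(z)=-z$.
\end{enumerate}
Then $\|\Delta\|_A^2=\nu\|U^\top\Delta J\|_F^2+2\lambda^2(\tr U^\top\Delta J)^2$, which has the stated eigenvalues.

Let $D=U^\top WJ-(B/h)I$. Khintchine's inequality $\E[|x^\top v|]\geq\|v\|/\sqrt{2}$, applied to $x$ and then to each coordinate of $Dy$, gives $\E[|x^\top Dy|]\geq\|D\|_F/2$. By Jensen's inequality,
\[
F(W)=\frac12\E\left[\psi(\sqrt{2\nu}\,x^\top Dy)\right]+\lambda\left(\|W\|_*-\ip{UJ^\top}{W}\right)\geq\frac12\psi\left(\sqrt{\nu/2}\,\|D\|_F\right),
\]
and $F(W_U)=0$. Put $\rho^2=B^2\nu/(8h)$, so that $\rho>4\eps$ and $\beta\rho^2>16\eps$ by assumption. If $\|D\|_F\geq B/(2\sqrt{h})$, then $F(W)\geq\min(\rho,\beta\rho^2)/4>\eps$. Hence every $\eps$-optimal $W$ satisfies
\begin{equation} \label{eqn:close}
\|D\|_F<\frac{B}{2\sqrt{h}}.
\end{equation}
On the other hand, $\|D\|_F^2\geq(B/h)^2(h-\rk(W))$. It follows that $\rk(W)>3h/4$.

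To count bits, fix $W\in\W$. Let $\Pi$ project onto the top $\lfloor h/4\rfloor$ right singular vectors of $WJ$, and set $R=WJ(I-\Pi)$. Then $\|R\|_2\leq 4B/h$, and so $\|R\|_F^2\leq\|R\|_2\|R\|_*\leq 4B^2/h$. If (\ref{eqn:close}) holds, then
\[
\ip{U}{R}=\frac{B}{h}\tr(I-\Pi)+\ip{D}{I-\Pi}\geq\frac{3B}{4}-\frac{B}{2}=\frac{B}{4}.
\]
By Lemma~\ref{lem:stiefel}, this has probability at most $e^{-mh/384}$ over a uniform $U$. For each seed there are at most $2^S$ possible outputs. Thus $2^Se^{-mh/384}\geq 1/2$, which gives the bound.

For the second part, let $Z$ be uniform in $\{\pm1\}^{m\times h}$ and $W_Z=BZJ^\top/(h\sqrt{m})$. We have $\|W_Z\|_*\leq\sqrt{h}\|W_Z\|_F=B$. Let $A=Ge_ie_j^\top$ with $i\leq m$ and $j\leq h$ uniform, and $\ell(z)=|z-\ip{A}{W_Z}|$, so that $\min_\W f=0$. A prediction without the correct sign costs at least $GB/(h\sqrt{m})\geq 4\eps$. A successful predictor therefore has the correct sign on at least $3/4$ of the entries of $Z$. By Hoeffding's inequality, a fixed predictor does so with probability at most $e^{-mh/8}$. Thus $2^Se^{-mh/8}\geq 1/2$.

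\subsection{Proof of Theorem~\ref{thm:general}}
The idea is to hide the solution behind a high-rank matrix that the algorithm can learn about but cannot store. Let $U$ be as in Lemma~\ref{lem:stiefel}, and let $x$ be an independent uniform unit vector in $\R^h$. Set $Z=U/h$ and $X_*=Uxx^\top$, both of nuclear norm one. On $\R^{m\times h}$, define
\[
\begin{split}
f_1(X)&=\max\left\{\ip{P}{X-Z}-\tfrac18:\ \|P\|_2\leq 1,\ \ip{P}{X_*-Z}\leq\tfrac18\right\},\\
f_2(X)&=\max\left\{f_1(X),\ \tfrac{1}{20}\|X-X_*\|_*\right\}.
\end{split}
\]
The function $f_2$ is convex, $1$-Lipschitz in the nuclear norm, and zero at $X_*$. Write $X=WJ/B$, and let $f(W)=(GB/\sqrt{h})f_2(X)$, which is $G$-Lipschitz in the Frobenius norm. For $W_*=BX_*J^\top$, the bound on $\lambda$ and $\|W\|_*\geq B\|X\|_*$ imply
\begin{equation} \label{eqn:gap}
F(W)-F(W_*)\geq\frac{GB}{\sqrt{h}}\left(f_2(X)-\frac{\|X-X_*\|_*}{40}\right)\geq\frac{GB}{2\sqrt{h}}f_2(X).
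\end{equation}
In particular, the rank-one matrix $W_*$ is optimal.

Let $P(X)$ be the polar factor of $X-Z$, so that $\|P(X)\|_2\leq 1$ and $\ip{P(X)}{X-Z}=\|X-Z\|_*$. Call $X$ \emph{uninformative} if
\begin{equation} \label{eqn:uninformative}
\|X-Z\|_*\geq\tfrac14\quad\textrm{and}\quad\ip{P(X)}{X_*-Z}\leq\tfrac18.
\end{equation}
At such a point, with $d=\|X-Z\|_*$, we have $f_1(X)=d-1/8\geq d/2>(d+2)/20\geq\|X-X_*\|_*/20$. Hence $f_2(X)=d-1/8\geq 1/8$, and $P(X)$ is a subgradient of $f_2$. We let the oracle return $(G/\sqrt{h})P(X)J^\top$ whenever this is a subgradient of $f$.

Fix the seed, and consider a reference run in which every query is answered as if it were uninformative. This run does not depend on $x$. If all of its queries satisfy (\ref{eqn:uninformative}), it coincides with the true run, and (\ref{eqn:gap}) gives the claimed error. It remains to bound the probability that some query violates (\ref{eqn:uninformative}).

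For the first condition, there are at most $T2^S$ possible query points, and they do not depend on $U$. Let $X$ be one of them, with polar factor $R$. Adding $\|X-Z\|_*\geq\|X\|_*-\ip{R}{Z}$ and $\|X-Z\|_*\geq 1-\|X\|_*$, we see that $\|X-Z\|_*<1/4$ implies $\ip{U}{R}>h/2$. Since $\|R\|_F^2\leq h$, this has probability at most $e^{-mh/24}$ by Lemma~\ref{lem:stiefel}.

For the second condition, fix $U$ and a query $X$ of the reference run. Then $\ip{P(X)}{X_*-Z}=x^\top Cx$, where $C$ is the symmetric traceless part of $U^\top P(X)$. We have $\|C\|_2\leq 2$ and $\|C\|_F^2\leq h$. Write $x=v/\|v\|$ with $v$ standard Gaussian, so that $\E[v^\top Cv\mid x]=hx^\top Cx$. Jensen's inequality and the bound $-\frac12\log(1-2s)\leq s+2s^2$ for $|s|\leq 1/4$ give
\[
\E\left[e^{hx^\top Cx/32}\right]\leq\E\left[e^{v^\top Cv/32}\right]\leq e^{2\|C\|_F^2/32^2}\leq e^{h/512}.
\]
Thus $\Pr[x^\top Cx>1/8]\leq e^{-h/256+h/512}=e^{-h/512}$.

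The total probability is at most $T(2^Se^{-mh/24}+e^{-h/512})\leq 2Te^{-h/512}\leq 1/2$. We complete the proof by averaging over the seed and fixing a suitable pair $(U,x)$.

\section{Conclusion}
We have determined the rank and the space that nuclear norm regularized learning requires. Rank $k$ is limited by the $k^2$-th eigenvalue of the measurements rather than by the largest one, and prediction alone takes $\sqrt{(m+n)T}$ space. For general convex objectives, a low-rank solution does not reduce the space at all.

Two questions remain open. Algorithm~\ref{alg:1} uses more examples than Algorithm~\ref{alg:2}, and we do not know whether rank $O(k_*)$ is compatible with $O(G^2B^2/\eps^2)$ examples. Also, the hard problems in Theorem~\ref{thm:lower} have solutions of high rank. It is unknown whether a problem of the form (\ref{eqn:learning}) with a rank-one solution can always be solved in polynomial time and $\Ot(m+n)$ space.

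\appendix

\section{Proof of Lemma~\ref{lem:atom}}
Let $d=m+n$, $q\geq 2$ and $\eta=1/(G\sqrt{q})$. From independent estimates $\Gh_1,\ldots,\Gh_q$, form
\[
K_s=-\left[\begin{array}{cc}0&\Gh_s\\ \Gh_s^\top&0\end{array}\right].
\]
Their mean $K$ has top eigenvalue $\Lambda=\|\nabla g(W)\|_2\leq G$, with a unit eigenvector $v$. Draw $w_0$ uniformly from $\{\pm1/\sqrt{d}\}^d$, and let $w_s$ be $(I+\eta K_s)w_{s-1}$ normalized to unit length. Put $P=(I+\eta K_q)\cdots(I+\eta K_1)$.

We have $\E[Pv]=(1+\eta\Lambda)^qv$. Since $\E[(I+\eta K_s)^2]\preceq(1+\eta\Lambda)^2(1+1/q)I$, we also have $\E[\|Pv\|^2]\leq e(1+\eta\Lambda)^{2q}$. By the Paley--Zygmund inequality, $\|P\|_2\geq(1+\eta\Lambda)^q/2$ with probability at least $1/(4e)$. By the same inequality, given $P$, the squared inner product of $w_0$ with its top right singular vector is at least $1/(2d)$ with probability at least $1/12$. So, with probability at least $p_0=1/(48e)$,
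\[
\log\|Pw_0\|^2\geq 2q\log(1+\eta\Lambda)-\log(8d)\geq 2q\eta\Lambda-1-\log(8d).
\]
On the other hand,
\[
\log\|Pw_0\|^2=\sum_{s=1}^q\log\|(I+\eta K_s)w_{s-1}\|^2\leq 2\eta\sum_{s=1}^qw_{s-1}^\top Kw_{s-1}+\Xi+1,
\]
where $\Xi=2\eta\sum_sw_{s-1}^\top(K_s-K)w_{s-1}$ is a sum of martingale differences with $\E[\Xi^2]\leq 4$. Thus $\Pr[\Xi>40]\leq p_0/2$. The gaps $\Lambda-w_s^\top Kw_s$ are nonnegative. By Markov's inequality, an iterate $w$ chosen uniformly from $w_0,\ldots,w_{q-1}$ satisfies
\[
\Lambda-w^\top Kw\leq\zeta:=G(42+\log(8d))/\sqrt{q}
\]
with probability at least $p_0/4$. Split $w$ into $w'\in\R^m$ and $w''\in\R^n$, and let $X=2Bw'(w'')^\top\in\W$. On this event, $\chi(X)\leq B(\lambda-\Lambda)+B\zeta$.

Note that $\min_\W\chi=\min(0,B(\lambda-\Lambda))\geq-GB$. We generate $r$ independent candidates one after another, add the candidate $0$, and estimate $\chi$ at each from $q$ fresh examples, keeping only the best so far. The expected largest estimation error is at most $GB\sqrt{r/q}$. Hence the selected $X$ satisfies
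\[
\E[\chi(X)]-\min_\W\chi\leq B\zeta+GB(1-p_0/4)^r+2GB\sqrt{r/q}.
\]
This is at most $\delta$ for suitable $r=O(\log(2GB/\delta))$ and $q=\Ot(G^2B^2/\delta^2)$.

\section{Proof of Lemma~\ref{lem:flat}}
If $\nu\geq G^2/8$, any unit element of $\Sc$ will do. Otherwise, let $q=\lfloor G^2/(4\nu)\rfloor\geq G^2/(8\nu)$. Let $a_0,a_1,\ldots$ be the projections of fresh measurements onto $\Sc$, and let $C$ be their second moment operator on $\Sc$. By Cauchy interlacing, the $j$-th eigenvalue of $C$ is at most $\omega_j$. Since $\dim\Sc\geq 2k^2$, at least half of its eigenvalues are at most $\nu$.

Starting from a uniform unit element $x_0\in\Sc$, we run the Kaczmarz iteration $x_{s+1}=x_s-\ip{a_s}{x_s}a_s/G^2$. It satisfies
\[
\|x_{s+1}\|_F^2\leq\|x_s\|_F^2-\ip{a_s}{x_s}^2/G^2,\qquad \E[x_s\mid x_0]=(I-C/G^2)^sx_0.
\]
Let $x$ be chosen uniformly from $x_0,\ldots,x_{q-1}$. The first relation gives $\|x\|_F\leq 1$ and $\E[\|x\|_A^2]\leq G^2/q\leq 8\nu$. The second gives $\E[\|x\|_F^2]\geq\frac12(1-\nu/G^2)^{2q}\geq\frac14$. Therefore $\|x\|_F^2\geq 1/8$ with probability at least $1/8$, while $\|x\|_A^2>128\nu$ with probability at most $1/16$. With probability at least $1/16$, the candidate $\Delta=x/\|x\|_F$ has $\|\Delta\|_A^2\leq 1024\nu$. If $x=0$, we take any unit element as the candidate.

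We generate $O(\log(1/p))$ candidates, so that one of them is good with probability at least $1-p/2$. For each, we estimate $\|\Delta\|_A^2$ from $O((G^2/\nu)\log(1/p))$ fresh examples, and we keep only the candidate with the smallest estimate. Since $0\leq\ip{A}{\Delta}^2\leq G^2$, Bernstein's inequality shows that, with probability at least $1-p/2$, every estimate has error at most $(\|\Delta\|_A^2+\nu)/2$. The selected candidate then has $\|\Delta\|_A^2\leq(3\cdot 1024+2)\nu$.

\section{Proof of Lemma~\ref{lem:hash}}
We follow \citet{CW09}. Let $\Phi$ be an $s\times mn$ matrix whose entries are uniform in $\{\pm1/\sqrt{s}\}$ and $8b$-wise independent. It is described by a random polynomial of degree less than $8b$ over a binary field of size $O(smn)$. Pairwise independence gives the first claim.

Fix a unit vector $x$, and let $s\geq 4b$. If the entries were fully independent, $\|\Phi x\|^2$ would be an average of $s$ independent subexponential variables with mean one. Bernstein's inequality would then give $\E[(\|\Phi x\|^2-1)^{4b}]\leq(Cb/s)^{2b}$ for an absolute constant $C$. This moment is a polynomial of degree $8b$ in the entries, so the bound holds for our $\Phi$ as well. For a suitable $s=O(b)$, we get $\Pr[|\|\Phi x\|^2-1|>1/4]\leq e^{-4b}$.

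The unit sphere of the subspace has a $1/4$-net of size at most $9^b$, and the norm of a quadratic form is at most twice its largest absolute value on this net. So $|\|\Phi x\|^2-1|\leq 1/2$ on the whole sphere, except with probability $(9e^{-4})^b\leq 1/b$.

\section{Proof of Lemma~\ref{lem:sketch}}
Condition on $\Omega$. Let $Q$ have $k'\leq k$ columns, and put $R=(I-QQ^\top)H$. Then $\Hh=QQ^\top H+Q(\Gamma Q)^\dagger\Gamma R$, where $\Gamma R$ has mean zero and is independent of the standard Gaussian matrix $\Gamma Q$. The mean of the inverse Wishart distribution gives $\E[\|(\Gamma Q)^\dagger\|_F^2]=k'/(2k-k')\leq 1$. Thus
\[
\E[\Hh\mid\Omega]=QQ^\top H,\qquad \E[\|\Hh\|_F^2\mid\Omega]\leq\|QQ^\top H\|_F^2+\|R\|_F^2=\|H\|_F^2.
\]

Let $H=\sum_i\sigma_iu_iv_i^\top$ be the SVD, with $\sigma_i>0$. Then $H\Omega=\sum_i\sigma_iu_ig_i^\top$, where the $g_i\in\R^k$ are independent standard Gaussian vectors. Their distribution is invariant under sign changes, so $\E[QQ^\top]$ is diagonal in the basis $(u_i)$. Hence $H-\E[\Hh]=\sum_i\sigma_i\pi_iu_iv_i^\top$, where $\pi_i$ is the expected squared distance from $u_i$ to the range of $H\Omega$. For every real $a$,
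\[
\pi_i\leq\E\left[\|u_i-aH\Omega g_i\|^2\right]=1-2ak\sigma_i+a^2k\left((k+1)\sigma_i^2+\|H\|_F^2\right).
\]
Minimizing over $a$, we obtain
\[
\pi_i\leq\frac{\sigma_i^2+\|H\|_F^2}{(k+1)\sigma_i^2+\|H\|_F^2}\leq\frac{2\|H\|_F^2}{2\sqrt{k}\,\sigma_i\|H\|_F},
\]
that is, $\sigma_i\pi_i\leq\|H\|_F/\sqrt{k}$.

\section{Proof of Lemma~\ref{lem:stiefel}}
Write a standard Gaussian $m\times h$ matrix in polar form $Y=UM$. Then $U$ is uniform and independent of $M$, and $\E[M]=aI$ by rotation invariance. We have $\E[\tr M^2]=mh$ and $\E[\tr M^4]=mh(m+h+1)$. H\"older's inequality $\E[\tr M^2]\leq(\E[\tr M])^{2/3}(\E[\tr M^4])^{1/3}$ gives $a^2\geq m^2/(m+h+1)\geq m/3$. Since $\E[Y\mid U]=aU$, Jensen's inequality implies
\[
\E\left[e^{sa\ip{U}{R}}\right]\leq\E\left[e^{s\ip{Y}{R}}\right]=e^{s^2\|R\|_F^2/2}
\]
for all $s$. The lemma follows from Markov's inequality with $s=az/\|R\|_F^2$.

\begin{thebibliography}{99}
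\small
\bibitem[Allen-Zhu and Li(2017)]{AL17} Z. Allen-Zhu and Y. Li. Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. In \emph{ICML}, 2017.
\bibitem[Avron et~al.(2012)]{Avron12} H. Avron, S. Kale, S. Kasiviswanathan, and V. Sindhwani. Efficient and practical stochastic subgradient descent for nuclear norm regularization. In \emph{ICML}, 2012.
\bibitem[Axiotis and Sviridenko(2022)]{AS22} K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. In \emph{ICML}, 2022.
\bibitem[Barvinok(1995)]{Barvinok95} A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete \& Computational Geometry}, 13, 1995.
\bibitem[Brand(2006)]{Brand06} M. Brand. Fast low-rank modifications of the thin singular value decomposition. \emph{Linear Algebra and its Applications}, 415, 2006.
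\bibitem[Clarkson and Woodruff(2009)]{CW09} K. Clarkson and D. Woodruff. Numerical linear algebra in the streaming model. In \emph{STOC}, 2009.
\bibitem[Freund et~al.(2017)]{FGM17} R. Freund, P. Grigas, and R. Mazumder. An extended Frank--Wolfe method with ``in-face'' directions, and its application to low-rank matrix completion. \emph{SIAM Journal on Optimization}, 27, 2017.
\bibitem[Garber and Kaplan(2022)]{GK22} D. Garber and A. Kaplan. Low-rank mirror-prox for nonsmooth and low-rank matrix optimization problems. arXiv:2206.11523, 2022.
\bibitem[Hazan(2008)]{Hazan08} E. Hazan. Sparse approximate solutions to semidefinite programs. In \emph{LATIN}, 2008.
\bibitem[Jaggi(2013)]{Jaggi13} M. Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.
\bibitem[Jaggi and Sulovsk\'y(2010)]{JS10} M. Jaggi and M. Sulovsk\'y. A simple algorithm for nuclear norm regularized problems. In \emph{ICML}, 2010.
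\bibitem[Lan(2013)]{Lan13} G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
\bibitem[Liberty(2013)]{Liberty13} E. Liberty. Simple and deterministic matrix sketching. In \emph{KDD}, 2013.
\bibitem[Liu and Barber(2020)]{LB20} H. Liu and R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. \emph{Information and Inference}, 9, 2020.
\bibitem[Lovett and Meka(2015)]{LM15} S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM Journal on Computing}, 44, 2015.
\bibitem[Makovoz(1996)]{Makovoz96} Y. Makovoz. Random approximants and neural networks. \emph{Journal of Approximation Theory}, 85, 1996.
\bibitem[Marsden et~al.(2022)]{MSSV22} A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In \emph{COLT}, 2022.
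\bibitem[Menart et~al.(2026)]{MNS26} M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.
\bibitem[Oja(1982)]{Oja82} E. Oja. Simplified neuron model as a principal component analyzer. \emph{Journal of Mathematical Biology}, 15, 1982.
\bibitem[Pataki(1998)]{Pataki98} G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Mathematics of Operations Research}, 23, 1998.
\bibitem[Shalev-Shwartz et~al.(2011)]{SGS11} S. Shalev-Shwartz, A. Gonen, and O. Shamir. Large-scale convex minimization with a low-rank constraint. In \emph{ICML}, 2011.
\bibitem[Tropp et~al.(2017)]{TYUC17} J. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Practical sketching algorithms for low-rank matrix approximation. \emph{SIAM Journal on Matrix Analysis and Applications}, 38, 2017.
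\bibitem[Wang et~al.(2017)]{WWS17} J. Wang, W. Wang, and N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch prox. In \emph{COLT}, 2017.
\bibitem[Weinberger et~al.(2009)]{WDLSA09} K. Weinberger, A. Dasgupta, J. Langford, A. Smola, and J. Attenberg. Feature hashing for large scale multitask learning. In \emph{ICML}, 2009.
\bibitem[Woodworth and Srebro(2019)]{WS19} B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. In \emph{COLT}, 2019.
\bibitem[Yurtsever et~al.(2017)]{YUTC17} A. Yurtsever, M. Udell, J. Tropp, and V. Cevher. Sketchy decisions: Convex low-rank matrix optimization with optimal storage. In \emph{AISTATS}, 2017.
\bibitem[Zhang et~al.(2015)]{Zhang15} L. Zhang, T. Yang, R. Jin, and Z.-H. Zhou. Stochastic proximal gradient descent for nuclear norm regularization. arXiv:1511.01664, 2015.
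\end{thebibliography}

\end{document}
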